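# A Short Proof of the Minimax Rates of Kernel Logistic Regression in Complex Classification Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Betken and Hang (2025) obtained minimax rates, in cross-entropy (CE) loss, for truncated kernel logistic regression (KLR) in long-tailed learning, label shift adaptation and transfer learning. We give an elementary, self-contained proof for the same estimators and tuning parameters. Two applications of Markov's inequality control the sample error, and one application of Jensen's inequality controls the approximation error. An algebraic identity carries the result to the target distribution. The argument also replaces the factor $n^\xi$ in the rates by $\log^{d+2}n$. One term of the published lower bound for transfer learning is false in its stated setting. We explain why, and prove it in the setting used by the original construction.

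## 1 Introduction

When class frequencies change between training and testing, a predictor can be repaired by reweighting its conditional class probability (CCP) estimates. The success of the repair depends on the accuracy of those estimates, which the CE loss measures. Wen, Betken and Hang (2025), henceforth WBH, determined this accuracy for KLR with a Gaussian kernel. For $\alpha$-Hölder CCPs in dimension $d$ that satisfy a small value bound with exponent $\beta$, the excess risk is of order $n^{-\theta}$ up to a factor $n^\xi$, for every $\xi>0$. Here
$$
b:=\beta\wedge1,\qquad \theta:=\frac{(1+b)\alpha}{(1+b)\alpha+d}.
$$

The difficulty is that the true CCPs may vanish, so that the loss and the optimal score function are both unbounded. WBH, following Wen et al. (2023), split the loss in two. Each part then needs a variance bound, symmetrization, a Rademacher estimate, peeling and Talagrand's inequality. Their approximation bound follows pointwise errors through truncation, logarithm, convolution and softmax. The passage to the target distribution is imported from Wen et al. (2024).

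We know of no other proof of these theorems, but several works treat neighbouring problems. For neural networks, Bos and Schmidt-Hieber (2022) introduced the small value bound and obtained the exponent $\theta$, and Zhang et al. (2024) handled the unbounded binary logistic loss. Lei et al. (2026) analyze binary Gaussian KLR with Besov log-odds, again by localization. Closest to our treatment of the sample error are Bilodeau et al. (2023), who study smoothed estimators in well-specified models, and Yara and Terada (2024). Both work with the Hellinger distance. The latter obtain a simplified analysis of logistic regression from empirical process bounds based on bracketing integrals.

This paper shows that no empirical process theory is needed. The square root of a likelihood ratio has expectation at most one, however small the true CCPs are, and a single very fine net of the Gaussian function space costs only logarithms. What remains is to find one score function with small $\chi^2$-divergence from the truth. That divergence is convex in the score, so the Gaussian convolution can be moved outside it.

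Our contributions are the following.

*(i)* We bound the approximation error by convexity, without comparing score functions pointwise. This replaces Lemmas D.7–D.9 and Propositions D.10–D.13 of WBH.

*(ii)* We bound the sample error by the likelihood ratio argument of Barron and Cover (1991) and Zhang (2006). The loss is never split, and no variance bound or localization appears.

*(iii)* We derive the upper bounds in all three scenarios from one identity for the reweighted risk, and we analyze the weight estimators directly.

*(iv)* We prove the lower bounds with one piecewise constant family, which has exactly uniform labels for every number of classes. We also correct the lower bound for transfer learning.

The proofs use only the inequalities of Markov, Jensen and Hoeffding and the textbook facts (F1)–(F3) stated below.

## 2 Complex Classification Scenarios

**Notations.** Let $\mathcal X\subset\mathbb R^d$ be bounded, let $M\ge2$ and $[M]:=\{1,\dots,M\}$, and let $\Delta^{M-1}$ be the probability simplex. The norm $\|\cdot\|$ is Euclidean. Square roots, logarithms and inequalities of vectors are taken coordinatewise. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\mathcal X$, $M$ and the constants in our assumptions and tuning rules. The same is true of the threshold in "for large $n$".

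**Standard Classification Scenario.** We observe an i.i.d. sample $D=(X_i,Y_i)_{i=1}^n$ from a distribution $P$ on $\mathcal X\times[M]$. Write $p_m(x):=P(Y=m\mid X=x)$ and $\pi_m:=P(Y=m)$. A *CCP function* is a measurable map $g:\mathcal X\to\Delta^{M-1}$. Its empirical CE risk is $\mathcal R_D(g):=-n^{-1}\sum_i\log g_{Y_i}(X_i)$, and its excess CE risk is
$$
\mathcal E_P(g):=\mathbb E_P\log\frac{p_Y(X)}{g_Y(X)}=\mathbb E_P\sum_m\psi\big(p_m(X),g_m(X)\big),\qquad \psi(u,v):=u\log\frac uv-u+v .
$$
The inequality $\log z\le z-1$ gives $0\le\psi(u,v)\le(u-v)^2/v$. We also use
$$
h^2(g):=\mathbb E_P\big\|\sqrt{p(X)}-\sqrt{g(X)}\big\|^2,\qquad \chi^2(g):=\mathbb E_P\sum_m\frac{p_m(X)^2}{g_m(X)}-1 .
$$
The next two facts can be found in Tsybakov (2009, Section 2.4).

**(F1)** We have $h^2(g)\le\mathcal E_P(g)$, and $\mathbb E_P\|p(X)-g(X)\|_1\le\sqrt{2\mathcal E_P(g)}$ (Pinsker).

**(F2)** Consider two hypotheses on a collection of independent observations. Suppose the squared Hellinger distances $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ between the laws of the individual observations sum to at most $1/4$. Then the two error probabilities of any test sum to at least $1/2$ (Le Cam).

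**Complex Classification Scenarios.** Now the labeled sample $D_p$, of size $n_p$, comes from $P$, while the risk is measured under a distribution $Q$ with the same conditional laws of $X$ given $Y$. Put $w_m:=Q(Y=m)/\pi_m$, and let $q$ be the CCP function of $Q$. Bayes' formula gives
$$
\frac{dQ_X}{dP_X}(x)=\langle w,p(x)\rangle,\qquad q_m(x)=\frac{w_mp_m(x)}{\langle w,p(x)\rangle}. \tag{1}
$$
Estimates $\widehat p$ and $\widehat w$ therefore yield the predictor
$$
\widehat q_m(x):=\frac{\widehat w_m\widehat p_m(x)}{\langle\widehat w,\widehat p(x)\rangle}. \tag{2}
$$
The three scenarios differ in the choice of $\widehat w$. All samples are independent, and $\widehat\pi$ denotes the vector of label frequencies in $D_p$.

### 2.1 Long-tailed Learning

The labels are uniform under $Q$, and $\widehat w_m:=1/(M\widehat\pi_m)$.

### 2.2 Domain Adaptation: Label Shift

The label distribution of $Q$ is unknown, and we observe $X_1',\dots,X_{n_q}'$ from $Q_X$. The class probability matching estimator $\widehat w$ (Wen et al., 2024) minimizes, over nonzero $v\in[0,\infty)^M$, the norm of the mismatch
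$$
\frac1{n_q}\sum_{i=1}^{n_q}\frac{\widehat p(X_i')}{\langle v,\widehat p(X_i')\rangle}-\widehat\pi . \tag{3}
$$
The choice of norm plays no role below.

### 2.3 Transfer Learning: Label Bias

The labels are uniform under $Q$, and the estimator sees $\widehat p$ but not $D_p$. It also sees a labeled sample $D_s$ of size $n_s$ from a distribution $S$ with the same class-conditional laws as $P$. Let $\widehat C_{kj}$ be the average of $\widehat p_k$ over the points of $D_s$ with label $j$. This estimates $C_{kj}:=\mathbb E_P[p_k(X)\mid Y=j]$. Following Zhu et al. (2024), take a probability vector $\widetilde\pi$ with $\widehat C\widetilde\pi=\widetilde\pi$, and set $\widehat w_m:=1/(M\widetilde\pi_m)$.

The weights must be positive and identifiable. WBH leave this implicit, as they do the boundedness of $\mathcal X$; see Appendix A. We state it quantitatively so that our bounds are uniform.

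**Assumption 2.1.** *For some $\kappa\in(0,1)$ the following hold.*

*(i) All label probabilities of $P$, $Q$ and $S$ are at least $\kappa$.*

*(ii) In Section 2.2, $\mathbb E_Q[p(X)p(X)^\top]\succeq\kappa I$.*

*(iii) In Section 2.3, $\|(I-C)v\|_1\ge\kappa\|v\|_1$ whenever $\sum_mv_m=0$.*

For fixed distributions, these conditions say only that every class occurs, that the class-conditional laws are linearly independent, and that $C$ has a unique stationary distribution.

## 3 Minimax Convergence Rates of Kernel Logistic Regression

Let $H$ be the reproducing kernel Hilbert space of $k(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$. We need one property of it (Steinwart and Christmann, 2008, Theorem 4.21).

**(F3)** If $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space, then $H$ consists of the functions $\langle a,\Phi(\cdot)\rangle$. The $H$-norm of such a function is the least norm of a vector $a$ representing it.

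Let $\mathcal F:=H^{M-1}\times\{0\}$, with $\|f\|_H^2:=\sum_m\|f_m\|_H^2$, and let $p_f(x):=\operatorname{softmax}(f(x))$. For $0<t<1/(2M)$, the truncation in Eq. (8) of WBH can be written as $p_f^t:=T\circ p_f$, where
$$
T_m(v):=t+(1-Mt)\frac{(v_m-t)_+}{\sum_j(v_j-t)_+},\qquad v\in\Delta^{M-1}. \tag{4}
$$
Thus $T(v)\ge t$ always, and $T(v)=v$ if $v\ge t$. The KLR estimator is
$$
\widehat p:=p^t_{f_D},\qquad f_D\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \mathcal R_D(p_f^t)+\lambda\|f\|_H^2 . \tag{5}
$$
As in WBH, it is tuned by
$$
\lambda\asymp n^{-1},\qquad\gamma\asymp n^{-1/((1+b)\alpha+d)},\qquad t\asymp n^{-\zeta}\quad\text{with }\zeta\ge1. \tag{6}
$$

**Assumption 3.1.** *There are $\alpha\in(0,1]$, $\beta\ge0$ and $c_\alpha,c_\beta>0$ such that, for every $m\in[M]$:*

*(i) [Hölder Smoothness] $|p_m(x)-p_m(x')|\le c_\alpha\|x-x'\|^\alpha$ for all $x,x'\in\mathcal X$.*

*(ii) [Small Value Bound] $P_X(p_m(X)\le r)\le c_\beta r^\beta$ for all $r\in(0,1]$.*

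The endpoint $\alpha=0$, where the rates do not tend to zero, is discussed in Appendix A. Put
$$
r_n:=n^{-\theta}\log^{d+2}n,
$$
so that $r_n=O(n^{-\theta+\xi})$ for every $\xi>0$. In the upper bounds below, Assumptions 2.1 and 3.1 hold, $\widehat p$ is given by (5) and (6) with $D=D_p$, the predictor $\widehat q$ is given by (2), and all sample sizes are large.

In the lower bounds, $\mathcal X=[0,1]^d$, the constants $c_\alpha,c_\beta$ are sufficiently large, and $\kappa$ is sufficiently small, in terms of $M,d,\beta$ only. We call a function $\ell$ of the sample sizes a *lower rate* if there is $c>0$ with the following property. For every algorithm and all sample sizes, there are distributions satisfying both assumptions under which the output $g$ has $\mathcal E_Q(g)\ge c\,\ell$ with probability at least $1/7$.

The theorems carry the same numbers as their counterparts in WBH.

### 3.1 Long-tailed Learning

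**Theorem 3.2 (Upper Bound).** *In the setting of Section 2.1, $\mathcal E_Q(\widehat q)\lesssim r_{n_p}$ with probability at least $1-2/n_p$.*

**Theorem 3.3 (Lower Bound).** *In the setting of Section 2.1, $n_p^{-\theta}$ is a lower rate.*

### 3.2 Label Shift Adaptation

**Theorem 3.4 (Upper Bound).** *In the setting of Section 2.2, $\mathcal E_Q(\widehat q)\lesssim r_{n_p}+\log n_q/n_q$ with probability at least $1-1/n_p-1/n_q$.*

**Theorem 3.5 (Lower Bound).** *In the setting of Section 2.2, $n_p^{-\theta}+n_q^{-1}$ is a lower rate.*

### 3.3 Label Bias in Transfer Learning

**Theorem 3.6 (Upper Bound).** *In the setting of Section 2.3, $\mathcal E_Q(\widehat q)\lesssim r_{n_p}+\log n_s/n_s$ with probability at least $1-1/n_p-1/n_s$.*

**Theorem 3.7 (Lower Bound).** *In the setting of Section 2.3, $(n_p\vee n_s)^{-\theta}$ is a lower rate for algorithms that receive $(D_p,D_s)$. If the labels of $Q$ need not be uniform, then $(n_p\vee n_s)^{-\theta}+n_s^{-1}$ is a lower rate, even when it is known that $Q=S$.*

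WBH state the term $n_s^{-1}$ for uniform target labels, but their construction uses non-uniform ones with $Q=S$. For uniform labels the term cannot be present. An algorithm that receives $D_p$ may discard $D_s$ and apply Theorem 3.2. With probability tending to one, its excess risk is then $O(r_{n_p})$ uniformly over the class, and this is $o(n_s^{-1})$ whenever $n_sr_{n_p}\to0$.

## 4 Error Analysis

This section states the steps of the argument. Their proofs are in Appendix B.

### 4.1 Reduction to the Standard Classification Scenario

**Proposition 4.1.** *Let Assumption 2.1 (i) hold. For any positive CCP function $\widehat p$ and any $\widehat w\ge w/2$, the predictor (2) satisfies*
$$
\mathcal E_Q(\widehat q)\lesssim\mathcal E_P(\widehat p)+\|\widehat w-w\|^2 .
$$

In each scenario, the last term will be bounded by $\mathcal E_P(\widehat p)$ plus parametric terms. The main task is therefore to bound $\mathcal E_P(\widehat p)$.

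### 4.2 Excess CE Risk of KLR in the Standard Scenario

#### 4.2.1 Bounding the Sample Error

**Theorem 4.2 (Oracle Inequality).** *Fix $\delta\in(0,1)$, $t\in(0,1/4]$, a finite set $\mathcal G$ of CCP functions bounded below by $t$, and a positive CCP function $g^0$. With probability at least $1-2\delta$, every $g\in\mathcal G$ satisfies*
$$
\mathcal E_P(g)\le9\log(1/t)\Big(\mathcal R_D(g)-\mathcal R_D(g^0)+\chi^2(g^0)+\frac{3\log(|\mathcal G|/\delta)}n\Big).
$$

A finite set suffices because of the following known covering bound (see van der Vaart and van Zanten, 2009; Kühn, 2011). We include a short proof.

**Lemma 4.3.** *Let $\gamma\le1$ and $R\ge2\varepsilon>0$. There is a set $\mathcal N$ of measurable functions with $\log|\mathcal N|\lesssim\gamma^{-d}\log^{d+1}(R/\varepsilon)$ such that every $f\in H$ with $\|f\|_H\le R$ is within $\varepsilon$ of a member of $\mathcal N$, uniformly on $\mathcal X$.*

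#### 4.2.2 Bounding the Approximation Error

**Proposition 4.4.** *Let Assumption 3.1 hold, let $\gamma\le1$, and put $\tau:=\gamma^\alpha$. There is $f^0\in\mathcal F$ such that*
$$
\|f^0\|_H^2\lesssim\gamma^{-d}\log^2(2/\tau),\qquad p_{f^0}\ge\frac\tau{2M},\qquad\chi^2(p_{f^0})\lesssim\tau^{1+b}\log(2/\tau).
$$

The function $f^0$ is a Gaussian average of $\log(1+p/\tau)$. Such convolutions are standard (Eberts and Steinwart, 2013), and regularizing the logarithm at level $\gamma^\alpha$ is the idea of WBH. Using the small value bound through a $\chi^2$-divergence goes back to Bos and Schmidt-Hieber (2022). What shortens the proof is applying Jensen's inequality before making any estimate.

These three results give the central bound, which sharpens Theorem D.14 of WBH.

**Theorem 4.5.** *Let Assumption 3.1 hold, and let $\widehat p$ be given by (5) and (6). For large $n$, we have $\mathcal E_P(\widehat p)\lesssim r_n$ with probability at least $1-2n^{-2}$.*

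## 5 Conclusion and Future Work

The rates of truncated KLR follow from two moments of the likelihood ratio, one net, and the convexity of the $\chi^2$-divergence in the score. Two questions remain. One is whether the logarithmic factors can be removed. The other is whether a convexity argument can reach smoothness $\alpha>1$, since the usual higher-order approximants use signed kernels, to which Jensen's inequality does not apply.

## A Discussion on the Assumptions

**Implicit hypotheses.** WBH use compact support in the proof of their Proposition D.10, and they divide by the label probabilities of $P$ and $S$. Their proof of Theorem 3.6 invokes a perturbation theorem for ergodic Markov chains, which presupposes Assumption 2.1 (iii). That condition holds for some $\kappa$ whenever $\beta>0$, because then $p>0$ almost surely and $C$ has positive entries.

The two remaining conditions concern label shift, and neither can simply be dropped. Linear independence is also assumed by Wen et al. (2023). If all class-conditional laws coincide, the data say nothing about the target labels. Without a lower bound on the target label probabilities, no algorithm beats $n_q^{-1/2}$ uniformly; see Remark B.2.

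**The endpoint $\alpha=0$.** WBH also allow $\alpha=0$, so that $\theta=0$. Our lower bound proofs cover this case unchanged. The upper bounds then assert only an excess risk of order $n_p^\xi$, which holds for any predictor bounded below by a power of $1/n_p$. This covers Theorem 4.5, since $\widehat p\ge t$. It also covers Theorems 3.2 and 3.6, where $\widehat q\ge t/n_p$ and $\widehat q\ge t^2$, respectively, once every class has been observed. For Theorem 3.4 the weights would have to be kept away from zero, and we make no claim at $\alpha=0$ for the unconstrained minimizer of (3).

## B Proofs

### B.1 Proofs Related to Section 4

#### B.1.1 Proofs Related to Section 4.1

*Proof of Proposition 4.1.* Fix $x$, and put $A:=\langle w,p\rangle$ and $B:=\langle\widehat w,\widehat p\rangle$. By (1) and (2),
$$
A\sum_mq_m\log\frac{q_m}{\widehat q_m}=\sum_m\psi(w_mp_m,\widehat w_m\widehat p_m)-\psi(A,B).
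$$
Expanding the definition of $\psi$ gives
$$
\psi(w_mp_m,\widehat w_m\widehat p_m)=w_m\psi(p_m,\widehat p_m)+p_m\psi(w_m,\widehat w_m)+(w_m-\widehat w_m)(p_m-\widehat p_m).
$$
Drop the term $-\psi(A,B)\le0$ and integrate against $P_X$. Since $A=dQ_X/dP_X$, fact (F1) yields
$$
\mathcal E_Q(\widehat q)\le\|w\|_\infty\,\mathcal E_P(\widehat p)+\sum_m\pi_m\frac{(w_m-\widehat w_m)^2}{\widehat w_m}+\|w-\widehat w\|_\infty\sqrt{2\mathcal E_P(\widehat p)}.
$$
The claim follows because $\kappa\le w\le1/\kappa$ and $\widehat w\ge\kappa/2$. ∎

#### B.1.2 Proofs Related to Section 4.2.1

*Proof of Theorem 4.2.* Let $\Lambda(g):=\prod_ig_{Y_i}(X_i)/p_{Y_i}(X_i)$. The denominators are positive almost surely. By independence,
$$
\mathbb E\,\Lambda(g)^{1/2}=\big(1-h^2(g)/2\big)^n\le e^{-nh^2(g)/2},\qquad\mathbb E\,\Lambda(g^0)^{-1}=\big(1+\chi^2(g^0)\big)^n\le e^{n\chi^2(g^0)}.
$$
Apply Markov's inequality to both, with a union bound over $\mathcal G$. With probability at least $1-2\delta$, for all $g\in\mathcal G$,
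$$
\log\Lambda(g)\le-nh^2(g)+2\log(|\mathcal G|/\delta),\qquad-\log\Lambda(g^0)\le n\chi^2(g^0)+\log(1/\delta).
$$
The two left-hand sides add up to $n(\mathcal R_D(g^0)-\mathcal R_D(g))$. Hence $h^2(g)$ is at most the bracket in the theorem.

It remains to show that $\mathcal E_P(g)\le9\log(1/t)\,h^2(g)$, a crude form of a classical comparison (Wong and Shen, 1995; Birgé and Massart, 1998). Let $u\in[0,1]$ and $v\in[t,1]$. Then
$$
\psi(u,v)\le\begin{cases}(u-v)^2/v\le9(\sqrt u-\sqrt v)^2&\text{if }u\le4v,\\[2pt] u\log(1/t)\le4\log(1/t)(\sqrt u-\sqrt v)^2&\text{if }u>4v.\end{cases}
$$
Since $\log(1/t)\ge1$, summing over the classes and integrating completes the proof. ∎

*Proof of Lemma 4.3.* Partition $\mathcal X$ into $\lesssim\gamma^{-d}$ measurable cells, each contained in a ball of radius $\gamma/2$. Fix a cell, let $c$ be the centre of its ball, and put $z:=\sqrt2(x-c)/\gamma$. On the cell, $\|z\|^2\le1/2$.

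For $\nu\in\mathbb N_0^d$, let $e_\nu(x):=e^{-\|z\|^2/2}z^\nu/\sqrt{\nu!}$, as in Steinwart et al. (2006). The exponential series gives $k(x,x')=\sum_\nu e_\nu(x)e_\nu(x')$, and in particular $|e_\nu|\le1$. By (F3), $f=\sum_\nu a_\nu e_\nu$ with $\sum_\nu a_\nu^2\le R^2$. On the cell,
$$
\sum_{|\nu|\ge J}e_\nu(x)^2=e^{-\|z\|^2}\sum_{j\ge J}\frac{\|z\|^{2j}}{j!}\le\|z\|^{2J}\le2^{-J}.
$$
Take $J:=\lceil2\log_2(2R/\varepsilon)\rceil$. By Cauchy–Schwarz, discarding the terms with $|\nu|\ge J$ changes $f$ by at most $\varepsilon/2$ on the cell. At most $J^d$ coefficients remain. Rounding each towards zero to a multiple of $\varepsilon/(2J^d)$ costs at most another $\varepsilon/2$.

This leaves at most $(1+4RJ^d/\varepsilon)^{J^d}$ candidates per cell. Let $\mathcal N$ consist of the functions obtained by choosing one candidate on each cell. ∎

#### B.1.3 Proofs Related to Section 4.2.2

*Proof of Proposition 4.4.* *Construction.* Extend each $p_m$ to $\mathbb R^d$ by the formula of McShane (1934):
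$$
\bar p_m(z):=\sup_{x\in\mathcal X}\big(p_m(x)-c_\alpha\|x-z\|^\alpha\big)_+ . \tag{7}
$$
This function takes values in $[0,1]$, agrees with $p_m$ on $\mathcal X$, and obeys the same Hölder bound. It vanishes at distance at least $c_\alpha^{-1/\alpha}$ from $\mathcal X$. The $\bar p_m$ need not sum to one.

Let $u_m:=\log(1+\bar p_m/\tau)$, which has bounded support and values in $[0,\log(2/\tau)]$. With $Z\sim N(0,I_d/4)$, define
$$
f^0_m(x):=\mathbb E_Z\,(u_m-u_M)(x+\gamma Z).
$$
If $K$ is the density of $\gamma Z$, then $\int K(x-z)K(x'-z)\,dz=(\pi\gamma^2)^{-d/2}k(x,x')$. So (F3) gives $f^0\in\mathcal F$ and
$$
\|f_m^0\|_H^2\lesssim\gamma^{-d}\|u_m-u_M\|_{L_2(\mathbb R^d)}^2\lesssim\gamma^{-d}\log^2(2/\tau).
$$
Adding a constant to all scores does not change the softmax, so $p_{f^0}(x)=\operatorname{softmax}(\mathbb E_Zu(x+\gamma Z))$. The range of $u$ then gives $p_{f^0}\ge\tau/(2M)$.

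*Convexity.* Fix $x\in\mathcal X$ and write $p=p(x)$. The function
$$
\Psi(s):=\sum_m\frac{p_m^2}{\operatorname{softmax}(s)_m}-1=\sum_{m,j}p_m^2e^{s_j-s_m}-1
$$
is convex on $\mathbb R^M$. By Jensen's inequality, the integrand of $\chi^2(p_{f^0})$ at $x$ is at most $\mathbb E_Z\Psi(u(x+\gamma Z))$.

Given $Z$, put
$$
v_m:=\bar p_m(x+\gamma Z)+\tau,\qquad V:=\sum_mv_m\le2M,\qquad W:=1+c_\alpha\|Z\|^\alpha .
$$
The Hölder bound reads $|v_m-\tau-p_m|\le(W-1)\tau$. Together with $v_m\ge\tau$, it gives $|v_m-p_m|\le W\tau$ and $p_m+\tau\le Wv_m$. Since $\operatorname{softmax}(u(x+\gamma Z))=v/V$,
$$
\Psi\big(u(x+\gamma Z)\big)=V\sum_m\frac{(p_m-v_m)^2}{v_m}-(V-1)^2\le2MW^3\sum_m\frac{\tau^2}{p_m+\tau}.
$$
As $\mathbb EW^3\lesssim1$, we conclude that $\chi^2(p_{f^0})\lesssim\tau^2\sum_m\mathbb E_P(p_m(X)+\tau)^{-1}$.

*Small values.* For $r\in(0,1]$ we have $r^\beta\le(r+\tau)^b\le\tau^{b-1}(r+\tau)$. Therefore
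$$
\mathbb E_P\frac1{p_m(X)+\tau}=\frac1{1+\tau}+\int_0^1\frac{P_X(p_m\le r)}{(r+\tau)^2}\,dr\le1+c_\beta\tau^{b-1}\log(2/\tau).
$$
Multiplying by $\tau^2$ gives the last assertion. ∎

#### B.1.4 Proof of the Convergence Rate for KLR

*Proof of Theorem 4.5.* The denominator in (4) is at least $1-Mt\ge1/2$. Hence $T\circ\operatorname{softmax}$ is Lipschitz in the maximum norm, with a constant $L\ge1$ that depends only on $M$. Its values are at least $t$, so for any score functions $f,f'$,
$$
\|\log p_f^t(x)-\log p_{f'}^t(x)\|_\infty\le(L/t)\,\|f(x)-f'(x)\|_\infty . \tag{8}
$$

Comparing $f_D$ with $f=0$ in (5) shows that $\|f_D\|_H\le R:=\sqrt{(\log M)/\lambda}$. Take $\mathcal N$ from Lemma 4.3 with $\varepsilon:=t/(Ln)$, and let
$$
\mathcal G:=\{p_f^t:f\in\mathcal N^{M-1}\times\{0\}\}.
$$
This set does not depend on the data. Since $R/\varepsilon$ is polynomial in $n$, we have $\log|\mathcal G|\lesssim\gamma^{-d}\log^{d+1}n$. By (8), some $g\in\mathcal G$ satisfies $\|\log g-\log\widehat p\|_\infty\le1/n$ on $\mathcal X$.

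Let $f^0$ be as in Proposition 4.4. For large $n$, (6) gives $t\le\tau/(2M)$, so $p^t_{f^0}=p_{f^0}$. The choice of $g$ and the minimality of $f_D$ now yield
$$
\mathcal E_P(\widehat p)\le\mathcal E_P(g)+1/n,\qquad\mathcal R_D(g)-\mathcal R_D(p_{f^0})\le\lambda\|f^0\|_H^2+1/n .
$$
Apply Theorem 4.2 with $g^0=p_{f^0}$ and $\delta=n^{-2}$. With probability at least $1-2n^{-2}$,
$$
\mathcal E_P(\widehat p)\lesssim\log n\,\Big(\lambda\gamma^{-d}\log^2n+\gamma^{(1+b)\alpha}\log n+\frac{\gamma^{-d}\log^{d+1}n}n\Big).
$$
By (6), $\lambda\gamma^{-d}\asymp\gamma^{-d}/n\asymp\gamma^{(1+b)\alpha}\asymp n^{-\theta}$. The right-hand side is therefore $\lesssim r_n$. ∎

### B.2 Proofs Related to Section 3

#### B.2.1 Upper Bounds

By Theorem 4.5 and Hoeffding's inequality, outside an event of probability $\lesssim n_p^{-2}$,
$$
\mathcal E_P(\widehat p)\lesssim r_{n_p},\qquad\|\widehat\pi-\pi\|^2\lesssim\log n_p/n_p\lesssim r_{n_p}. \tag{9}
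$$
We condition on a sample $D_p$ satisfying (9), and put $\epsilon_n:=(r_{n_p}+\log n/n)^{1/2}$.

**Lemma B.1.** *Let $(X_i',Y_i')_{i=1}^n$ be an i.i.d. sample from $P'\in\{Q,S\}$, independent of $D_p$. Let $\varphi:[M]\times\Delta^{M-1}\to\mathbb R$ be bounded, and Lipschitz in its second argument, with constants $\lesssim1$. With probability at least $1-2n^{-2}$,*
$$
\Big|\frac1n\sum_i\varphi\big(Y_i',\widehat p(X_i')\big)-\mathbb E_{P'}\varphi\big(Y,p(X)\big)\Big|\lesssim\epsilon_n .
$$

*Proof.* By Hoeffding's inequality, the average is within $O(\sqrt{\log n/n})$ of $\mathbb E_{P'}\varphi(Y,\widehat p(X))$. Since $dP'/dP\le1/\kappa$, replacing $\widehat p$ by $p$ costs $\lesssim\mathbb E_P\|\widehat p-p\|_1\lesssim\sqrt{r_{n_p}}$, by (F1) and (9). ∎

Each proof below uses the lemma $O(M^2)$ times, so for large samples the total failure probability is within the stated bound. Each also shows that $\|\widehat w-w\|$ is small, so that $\widehat w\ge w/2$ and Proposition 4.1 applies.

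*Proof of Theorem 3.2.* Since $\pi\ge\kappa$, (9) gives $\|\widehat w-w\|^2\lesssim r_{n_p}$. Apply Proposition 4.1. ∎

*Proof of Theorem 3.4.* We use concavity of a likelihood, as Garg et al. (2020) do for maximum likelihood label shift estimation. The mismatch (3) is the gradient of
$$
F(v):=\frac1{n_q}\sum_i\log\langle v,\widehat p(X_i')\rangle-\langle v,\widehat\pi\rangle .
$$
By (1), $\mathbb E_Q[p(X)/\langle w,p(X)\rangle]=\pi$. Apply Lemma B.1 to the functions $z\mapsto z_m/\langle w,z\rangle$ and $z\mapsto z_mz_j$ on $\Delta^{M-1}$. With (9) and Assumption 2.1 (ii), this gives, for large samples,
$$
\|\nabla F(w)\|\lesssim\epsilon_{n_q},\qquad\widehat G:=\frac1{n_q}\sum_i\widehat p(X_i')\widehat p(X_i')^\top\succeq\frac\kappa2I .
$$
Since $-\nabla^2F(v)\succeq\|v\|_\infty^{-2}\widehat G$, the function $F$ is strictly concave on $[0,\infty)^M\setminus\{0\}$. On the ball $\|v-w\|\le\kappa/2$ we have $\|v\|_\infty\le2/\kappa$, and so $-\nabla^2F\succeq(\kappa^3/8)I$ there. The maximizer $v^*$ of $F$ on this ball thus satisfies
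$$
0\le F(v^*)-F(w)\le\|\nabla F(w)\|\,\|v^*-w\|-\frac{\kappa^3}{16}\|v^*-w\|^2 .
$$
Hence $\|v^*-w\|\lesssim\epsilon_{n_q}$. For large samples $v^*$ is interior to the ball, so $\nabla F(v^*)=0$. By strict concavity, (3) has no other zero. Therefore $\widehat w=v^*$, and Proposition 4.1 finishes the proof. ∎

*Proof of Theorem 3.6.* The entry $\widehat C_{kj}$ is the ratio of the averages in Lemma B.1 for $\varphi(y,z)=\mathbf 1\{y=j\}z_k$ and $\varphi(y,z)=\mathbf 1\{y=j\}$. The ratio of the corresponding expectations is $C_{kj}$, and its denominator is at least $\kappa$. So $|\widehat C_{kj}-C_{kj}|\lesssim\epsilon_{n_s}$ for all $k,j$. Since $C\pi=\pi$ and $\widehat C\widetilde\pi=\widetilde\pi$, Assumption 2.1 (iii) gives
$$
\kappa\|\widetilde\pi-\pi\|_1\le\|(I-C)(\widetilde\pi-\pi)\|_1=\|(\widehat C-C)\widetilde\pi\|_1\lesssim\epsilon_{n_s}.
$$
Thus $\|\widehat w-w\|\lesssim\epsilon_{n_s}$, and Proposition 4.1 applies. ∎

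#### B.2.2 Lower Bounds

We use the hypercube method of Assouad (1983), in a form similar to Audibert and Tsybakov (2007). As in Maity et al. (2022) and WBH, a separate two-point argument gives the parametric term.

*Proof of Theorems 3.3, 3.5 and 3.7.* *Construction.* Fix disjoint closed cubes $A_1,\dots,A_M,B_1,\dots,B_M$ in $[0,1]^d$. Given $J\in\mathbb N$, put $N:=J^d$, and choose subcubes $B_{m,1},\dots,B_{m,N}$ of each $B_m$ at mutual distances $\gtrsim1/J$. Set
$$
\tau:=\frac{J^{-\alpha}}{2M},\qquad a:=\begin{cases}\tau&\text{if }\beta<1,\\1/(2M)&\text{if }\beta\ge1,\end{cases}\qquad\mu:=\frac{a^\beta}2 .
$$
Let $P_X$ spread mass $(1-\mu)/M$ uniformly on each $A_m$, and mass $\mu/(MN)$ uniformly on each $B_{m,j}$. Let $v^m(s)\in\Delta^{M-1}$ have $m$-th coordinate $s$ and all other coordinates $(1-s)/(M-1)$. For $\sigma\in\{0,1\}^N$, let $P^\sigma$ have marginal $P_X$ and CCP function
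$$
p^\sigma:=v^m\big(1/(2M)\big)\ \text{ on }A_m,\qquad p^\sigma:=v^m(a+\sigma_j\tau)\ \text{ on }B_{m,j}.
$$

*Verification of the assumptions.* On the support of $P_X$, the function $p^\sigma$ is $\alpha$-Hölder with a constant depending only on $M$ and $d$. Extend it by (7) and then project onto $\Delta^{M-1}$. This multiplies the constant by at most $\sqrt M$.

On the support, every coordinate of $p^\sigma$ is at least $a$, and on the $A_m$ it is at least $1/(2M)$. So $P_X(p_m^\sigma\le r)$ is zero for $r<a$, and is at most $\mu\le r^\beta$ for $a\le r<1/(2M)$. The small value bound follows with $c_\beta=(2M)^\beta$.

The labels of $P^\sigma$ are uniform, because $\sum_mv^m(s)=(1,\dots,1)$. The vectors $v^m(1/(2M))$ are linearly independent and $P_X(A_m)\ge1/(2M)$, so Assumption 2.1 (ii) holds whenever $Q_X\ge P_X/2$. Finally, every entry of $C=M\,\mathbb E_P[pp^\top]$ is at least $1/(8M)$, and its columns sum to one. Hence $\|Cv\|_1\le\frac78\|v\|_1$ when $\sum_mv_m=0$, which gives Assumption 2.1 (iii).

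*The nonparametric term.* Take $P=Q=S=P^\sigma$, and let $n$ be the total number of labeled observations. The law of the unlabeled observations does not depend on $\sigma$. Since $\tau\le a$, flipping one bit of $\sigma$ moves $P^\sigma$ by the squared Hellinger distance
$$
\omega:=\frac\mu N\big\|\sqrt{v^1(a+\tau)}-\sqrt{v^1(a)}\big\|^2\asymp\frac{\mu\tau^2}{aN}\asymp J^{-(1+b)\alpha-d}.
$$
Choose $J\asymp n^{1/((1+b)\alpha+d)}$ large enough that $n\omega\le1/4$. Then $N\omega\asymp n^{-\theta}$.

Given the output $g$ of an algorithm, guess $\sigma_j$ as the value that makes $\sqrt{p^\sigma}$ closer to $\sqrt g$ in $L_2(P_X)$ on $\bigcup_mB_{m,j}$. Let $U$ be the number of wrong guesses. By (F1) and the triangle inequality, $\mathcal E_Q(g)\ge U\omega/4$.

For uniformly random $\sigma$, (F2) gives $\mathbb EU\ge N/4$. As $U\le N$, it follows that $U\ge N/8$ with probability at least $1/7$. So for some $\sigma$, with probability at least $1/7$,
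$$
\mathcal E_Q(g)\ge N\omega/32\gtrsim n^{-\theta}.
$$
Taking $n=n_p$ or $n=n_p+n_s$ proves Theorem 3.3 and gives the first terms in Theorems 3.5 and 3.7.

*The parametric term.* Let $P$ be the distribution above with $J=1$ and $\sigma=0$, so that $p\ge1/(2M)$ on its support. Let $n$ be $n_q$ or $n_s$, and put $\varepsilon:=1/(4\sqrt n)$. Let $Q^\pm=S^\pm$ have the class-conditional laws of $P$ and label probabilities $(1\pm\varepsilon,1\mp\varepsilon,1,\dots,1)/M$.

The law of $D_p$ is the same under both hypotheses. The squared Hellinger distance between $Q^+$ and $Q^-$ is at most $2\varepsilon^2$. Thus (F2) applies, even if the target labels are revealed.

On the support, all coordinates of $q^\pm$ are $\gtrsim1$. By (1), the two values of $\log(q_1^\pm/q_2^\pm)$ differ by $2\log\frac{1+\varepsilon}{1-\varepsilon}\ge4\varepsilon$. Hence $\|\sqrt{q^+}-\sqrt{q^-}\|\gtrsim\varepsilon$ there. Since $Q_X^\pm\ge P_X/2$, (F1) shows that every $g$ satisfies
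$$
\mathcal E_{Q^+}(g)+\mathcal E_{Q^-}(g)\gtrsim\varepsilon^2 .
$$
Consider the test that selects the sign for which the algorithm's output has the smaller excess risk. Under one of the two hypotheses it errs with probability at least $1/4$, and when it errs the excess risk is $\gtrsim1/n$.

A sum of two terms is at most twice the larger one. Using whichever construction gives the larger bound completes the proof. ∎

**Remark B.2.** In the label shift setting, repeat the two-point argument with target label probabilities $(\varepsilon,1-\varepsilon,0,\dots,0)$ and $(0,1,0,\dots,0)$. The densities $dQ_X^\pm/dP_X$ are at least $1/2$ and differ by $O(\varepsilon)$. So (F2) applies to the unlabeled sample when $\varepsilon$ is a small multiple of $n_q^{-1/2}$. Now $q_1^+\gtrsim\varepsilon$ while $q_1^-=0$, so the two excess risks sum to $\gtrsim\varepsilon$. Without Assumption 2.1 (i), the minimax rate is therefore no faster than $n_q^{-1/2}$.
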